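\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cpi}{C_{\mathsf{PI}}}
\newcommand{\cls}{C_{\mathsf{LSI}}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ren}{\mathsf{R}_2}
\newcommand{\op}{\mathsf{op}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\cov}{Cov}

\title{Isoperimetry of Markov chain Monte Carlo trajectories}
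\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Poincar\'e constant of the joint law of $N$ samples taken every $n$ steps from the exact proximal sampler at stationarity. Kook and Zhang proposed bounding this constant as a way to sharpen covariance estimation with MCMC. We show that for $N\ge3$ it can be $\exp(\Theta(nN))$, for a unimodal target on the line that has bounded condition number and is tuned to the step size. For log-concave targets on $\R^d$ and small steps, its worst-case growth is linear in $N$, up to a factor $\log(ed)$, however large $n$ is. Under a log-Sobolev inequality, thinning by the log-Sobolev time and a further logarithmic factor recovers the constants of independent samples, up to universal factors, for every $N$. In the worst case this much thinning is necessary, up to the logarithm. For isotropic convex bodies at step size $d^{-2}$, the threshold is $\widetilde\Theta(d^3)$ steps per sample, although $\widetilde{\mathcal O}(d^2)$ steps give a constant spectral gap.
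\end{abstract}

\section{Introduction}

We ask to what extent the samples produced by Markov chain Monte Carlo (MCMC) inherit the isoperimetry of their target. If $\pi$ satisfies a Poincar\'e inequality, then so does $\pi^{\otimes N}$, with the same constant. Every Lipschitz statistic of $N$ independent samples, such as a singular value of the data matrix, therefore concentrates at a rate that does not deteriorate with $N$. One would like the same tool for samples taken along a single run of a chain.

We work with the \emph{proximal sampler} \cite{LST21,CCSW22}. For a target $\pi\propto e^{-V}$ on $\R^d$ and a step size $h>0$, its kernel $P$ performs the two updates
\begin{equation}\label{eq:sampler}
Y_k\sim\mathcal N(X_k,hI_d),\qquad
X_{k+1}\sim Q(\cdot\,|\,Y_k)\propto\pi(\cdot)\exp\bigl(-|\cdot-\,Y_k|^2/2h\bigr).
\end{equation}
When $\pi$ is uniform on a convex body, this is the exact form of $\mathsf{In\text{-}and\text{-}Out}$ \cite{KVZ24}. We start from $X_0\sim\pi$, keep every $n$-th iterate, and write
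\[
\pi_{n,N}:=\operatorname{law}(X_n,X_{2n},\dots,X_{Nn}),
\]
a measure on the Euclidean space $\R^{dN}$.

Kook and Zhang \cite{KZ24} showed that a Poincar\'e inequality for $\pi$ and a spectral gap for $P^n$ suffice to estimate the covariance with about as many samples as in the independent case. The gap requires only $n\asymp\cpi(\pi)/h$, which is the source of their savings in queries. Their failure probability is polynomial in $1/d$. They conclude by asking whether the subexponential bound for independent samples \cite{ALPT10} can be recovered, whether the \emph{joint} law of the samples satisfies a Poincar\'e inequality, and what a log-Sobolev inequality for $\pi$ would add. Nakakita \cite{Nak26} has since proved a joint inequality for the unadjusted Langevin algorithm with a smooth, strongly log-concave target. That argument relies on strict contraction, which the assumptions of \cite{KZ24} do not provide.

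\begin{center}
\textbf{Question:} How large can $\cpi(\pi_{n,N})$ be, and how much thinning makes it comparable to $\cpi(\pi)$?
\end{center}

\subsection{Results}

\paragraph{The joint Poincar\'e constant.}
A spectral gap turns out to be far from sufficient. We determine the worst case with and without convexity, and identify the amount of thinning that removes the obstruction.

\begin{thm}[Informal; see \S\ref{sec:main}]
Consider the exact proximal sampler at stationarity.
\begin{enumerate}
\item For each $h$ there is a unimodal target on $\R$, with $V'$ being $\frac1{2h}$-Lipschitz and $\cpi(\pi)\lesssim h$, such that $\cpi(\pi_{n,N})\gtrsim h\,2^{nN/24}$ for all $n\ge1$ and $N\ge3$. To cover only $n\le L$, one can also require $\cls(\pi)\lesssim Lh$.
\item If $\pi$ is log-concave, then $\cpi(\pi_{n,N})\lesssim N(\cpi(\pi)+h)\log(ed)$ for every $n$. For small $h$ the factor $N$ is necessary, again for every $n$.
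\item If $n\ge C\kappa\log(ed\kappa)$, where $\kappa=1+\cls(\pi)/h$, then $\pi_{n,N}$ has the Poincar\'e and log-Sobolev constants of $\pi$, up to universal factors, for every $N$.
\end{enumerate}
\end{thm}

The order $nN$ of the exponent in the first statement is optimal under its assumptions. In that example, more thinning improves the spectral gap and yet drives the joint constant to infinity. The third statement needs neither convexity nor smoothness. By the first, its threshold is optimal up to the logarithm.

\paragraph{Applications.}
For isotropic convex bodies and $h=d^{-2}$, a polylogarithmic joint constant for all $N$ requires $\widetilde\Omega(d^3)$ steps per sample in the worst case, and $\mathcal O(d^3\log d)$ steps suffice (Corollary~\ref{cor:bodies}). At the thinning $\widetilde{\mathcal O}(d^2)$ of \cite{KZ24}, the joint constant of $d$ samples from a simplex is $\widetilde\Omega(d)$. Thus tensorization costs a factor of about $d$, the same factor that \cite{KZ24} saves over independent samples. The simplex also shows that the failure probability $e^{-c\sqrt d}$ of \cite{ALPT10} does not extend to this chain at nearly linear sample size (Corollary~\ref{cor:tail}). For smooth unconstrained targets we obtain a transition between exponential growth and no growth (Corollary~\ref{cor:smooth}).

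\subsection{Related work}

\paragraph{Covariance estimation.}
For independent isotropic log-concave samples, $\mathcal O(d)$ points suffice with failure probability $e^{-c\sqrt d}$ \cite{ALPT10}. The Markovian bounds of \cite{KZ24} combine truncation with the matrix Bernstein inequality of \cite{NSW24}. Matrix concentration along a chain is also used in the rounding algorithm of \cite{LPST26}. These arguments do not use a functional inequality for the joint law.

\paragraph{Functional inequalities under dependence.}
Transport inequalities for dependent sequences were obtained under contraction hypotheses in \cite{Mar04,DGW04}. Blower and Bolley \cite{BB06} proved joint log-Sobolev inequalities whose constants are bounded, quadratic or exponential in the length, according to the strength of the coupling between successive states. Their hypotheses concern the initial law and the kernel, and make no use of an invariant measure. For a log-concave target, reasoning of this kind gives $\cpi(\pi_{n,N})\lesssim N\cpi(\pi)+N^2nh$; see \eqref{eq:var}. The closest result to ours is \cite[Proposition 4]{Nak26}, which gives the joint log-Sobolev constant $2/(\alpha^2h)$ for the unadjusted Langevin algorithm when $V$ is smooth and $\alpha$-strongly convex. Inequalities for the law at a \emph{single} time are a separate subject; see \cite{MRW24,Ped26}.

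\paragraph{Techniques.}
Our lower bounds use the growth of neighborhoods under a Poincar\'e inequality \cite{GM83}. The flat region in our first example is analogous to the exponentially weak forces on transition layers in \cite{CP89}. The long excursions in our second example are familiar from reflected random walks \cite{DM10}. Our upper bounds follow the martingale scheme of \cite{LY93}. One uses the Stein kernels of \cite{Fat19}, and the other a perturbation argument in the spirit of \cite{AS94}. The additional step in both is a weighted inequality applied to the martingale increments, which controls the rare states from which the chain does not contract.

\subsection{Organization}
\S\ref{sec:prelim} collects the results that we quote. \S\ref{sec:main} states the theorems and sketches their proofs, and \S\ref{sec:app} applies them. The proofs are in \S\ref{sec:proofs} and \S\ref{sec:proofs-app}.

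\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}_\op$ and $\norm{\cdot}_{\mathrm F}$ for the operator and Frobenius norms, and $\norm{U}=(\E|U|^2)^{1/2}$ for a random scalar or vector. For a function of several points, $\nabla_j$ is the gradient in the $j$-th point. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants. Tildes hide polylogarithmic factors.

\subsection{Background}

\begin{defn}
The \emph{Poincar\'e} and \emph{log-Sobolev constants} of a probability density $\mu$ are the least numbers such that, for all smooth compactly supported $f$,
\[
\var_\mu f\le\cpi(\mu)\,\E_\mu|\nabla f|^2,\qquad
\ent_\mu f^2:=\E_\mu\Bigl[f^2\log\frac{f^2}{\E_\mu f^2}\Bigr]\le2\cls(\mu)\,\E_\mu|\nabla f|^2 .
\]
\end{defn}

The following facts are standard; see \cite{BGL14}. Both inequalities extend to locally Lipschitz functions and pass to marginals, and $\cpi\le\cls$. Convolution with $\mathcal N(0,\delta I_d)$ increases either constant by at most $\delta$. An $\alpha$-strongly log-concave measure has $\cpi\le1/\alpha$. Every $1$-Lipschitz $f$ satisfies
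\begin{equation}\label{eq:conc}
\mu(f-\E_\mu f\ge t)\le3\exp\bigl(-t/\sqrt{\cpi(\mu)}\bigr).
\end{equation}
Rothaus' lemma states that $\ent f^2\le\ent(f-\E f)^2+2\var f$. The Otto--Villani theorem \cite{OV00} states that
\begin{equation}\label{eq:T2}
W_2^2(\nu,\mu)\le2\cls(\mu)\,\KL(\nu\,\|\,\mu).
\end{equation}
We write $\Ren=\log(1+\chi^2)\ge\KL$ for the R\'enyi divergence of order two.

\begin{lem}[{\cite[Theorems 3 and 4]{CCSW22}}]\label{lem:CCSW}
The kernel \eqref{eq:sampler} satisfies
\[
\chi^2(\nu P\,\|\,\pi)\le\frac{\chi^2(\nu\,\|\,\pi)}{(1+h/\cpi(\pi))^2},\qquad
\Ren(\nu P\,\|\,\pi)\le\frac{\Ren(\nu\,\|\,\pi)}{1+h/\cls(\pi)} .
\]
\end{lem}

\begin{lem}[Muckenhoupt; Bobkov--G\"otze; see \cite{BG99}]\label{lem:BG}
For an even positive density $\pi$ on $\R$, put $B(x)=\pi([x,\infty))\int_0^x\D t/\pi(t)$. Then
\[
\cpi(\pi)\asymp\sup_{x>0}B(x),\qquad
\cls(\pi)\asymp\sup_{x>0}B(x)\log\frac1{\pi([x,\infty))} .
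\]
\end{lem}

\begin{lem}[{\cite[Corollary 2.4]{Fat19}, based on \cite{Kla14}}]\label{lem:Stein}
Let $Z$ have density $e^{-U}$ on $\R^d$, with $U$ smooth and $\nabla^2U\succeq I_d$. There is a symmetric matrix field $0\preceq S\preceq I_d$ such that $\cov(\varphi(Z),Z)=\E[S(Z)\nabla\varphi(Z)]$ for smooth Lipschitz $\varphi$.
\end{lem}

\section{Isoperimetry of dependent samples}\label{sec:main}

All of our results are stated under the following assumption.

\begin{assumption}\label{as:main}
The target $\pi$ has a density on $\R^d$, the updates \eqref{eq:sampler} are exact, and $X_0\sim\pi$.
\end{assumption}

\subsection{Main results}

\begin{thm}[Exponential growth]\label{thm:exp}
Let $h>0$ and $L\in[1,\infty]$. There is an even function $V:\R\to\R$, increasing on $[0,\infty)$ and with $\frac1{2h}$-Lipschitz derivative, such that $\pi\propto e^{-V}$ satisfies $\cpi(\pi)\lesssim h$, $\cls(\pi)\lesssim Lh$, and
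\[
\cpi(\pi_{n,N})\gtrsim h\,2^{nN/24}\qquad\text{for all integers }1\le n\le L,\ N\ge3 .
\]
\end{thm}

By Lemma~\ref{lem:CCSW}, the spectral gap of $P^n$ in this example is at least $0.99$ once $n$ exceeds a universal constant. Only the constant in the exponent can be improved.

\begin{prop}\label{prop:exp}
If $\nabla V$ is $\frac1{2h}$-Lipschitz, then $\cpi(\pi_{n,N})\le25^{nN}(\cpi(\pi)+h)$.
\end{prop}

\begin{rem}
The target in Theorem~\ref{thm:exp} depends on $h$ and $L$, but not on $n$ or $N$. Its bottleneck has doubly exponentially small probability, so the theorem is consistent with the covariance bounds of \cite{KZ24}. The targets in the next theorem do not depend on $h$.
\end{rem}

\begin{thm}[Log-concave targets; lower bound]\label{thm:lin-lower}
Let $h\le1/400$ and $n,N\ge1$. If $\pi$ is the standard exponential law, then $\cpi(\pi_{n,N})\gtrsim N$. If $\pi$ is uniform on an isotropic simplex in $\R^d$ with $d\ge24$, then
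\[
\cpi(\pi_{n,N})\gtrsim\min\Bigl\{N,\frac d{nh}\Bigr\}.
\]
\end{thm}

\begin{thm}[Log-concave targets; upper bound]\label{thm:lin-upper}
Let $\pi$ be log-concave. For all $h,n,N$ and all smooth compactly supported $f$,
\[
\var_{\pi_{n,N}}f\lesssim(\cpi(\pi)+h)\log(ed)\,\Bigl(\sum_{i=1}^N\norm{\nabla_if}_{L^2(\pi_{n,N})}\Bigr)^2 .
\]
In particular, $\cpi(\pi_{n,N})\lesssim N(\cpi(\pi)+h)\log(ed)$.
\end{thm}

For the exponential law, these two theorems give $\cpi(\pi_{n,N})\asymp N$ uniformly in $n$ and in $h\le1/400$.

\begin{thm}[Thinning by the log-Sobolev time]\label{thm:lsi}
Suppose that $\kappa:=1+\cls(\pi)/h$ is finite and $n\ge C\kappa\log(ed\kappa)$. Then, for every $N$,
\[
\cpi(\pi_{n,N})\le5\,\cpi(\pi),\qquad\cls(\pi_{n,N})\le10\,\cls(\pi).
\]
\end{thm}

\paragraph{Proof sketch.}
Far from the origin, the sampler nearly follows the proximal map of $V$. For Theorem~\ref{thm:exp} we make $V$ concave near each point of one descending orbit, so that this orbit repels nearby ones. We then consider a trajectory that climbs the orbit, turns around, and descends it again. The repulsion holds the turning point in place, and the endpoints have exponentially little influence on it. So the joint density cannot increase much on an exponentially large ball, which forces a large Poincar\'e constant.

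For Theorem~\ref{thm:lin-lower}, spending the whole running time $T=Nnh$ at height about $T$ has probability $e^{-\mathcal O(T+1)}$, while it displaces the vector of samples by $T\sqrt N$.

For the upper bounds we reveal the samples in order. The influence of one sample on later ones decays, except from a small set of states. We show that the martingale increments of $f$ cannot concentrate on this set unless $\nabla f$ is large. This costs a factor $N$ in Theorem~\ref{thm:lin-upper} and a constant in Theorem~\ref{thm:lsi}.

\section{Applications}\label{sec:app}

\subsection{Uniform sampling from convex bodies}

The uniform law on an isotropic convex body has $\cpi\lesssim\log d$ \cite{Kla23} and $\cls\lesssim d$ \cite{LV18}. The first bound governs the spectral gap. In the worst case, the second governs the joint law.

\begin{cor}\label{cor:bodies}
Let $d\ge24$ and $h=d^{-2}$. If $n\ge Cd^3\log d$, then $\sup_N\cpi(\pi_{n,N})\lesssim\log d$ for every isotropic convex body. For an isotropic simplex, every $n\ge d^2$ and every $N\ge d$, we have $\cpi(\pi_{n,N})\gtrsim d^3/n$. For $n<d^2$ and $N\geq d$ the constant is $\gtrsim d$.
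\end{cor}

The excursions behind this lower bound also affect the covariance estimator itself. We state this with the mean known.

\begin{cor}\label{cor:tail}
Let $\pi$ be uniform on an isotropic simplex, $d\ge24$, $h\le1/400$, and $T:=Nnh\in[1,(d/8)^3]$. Then
\[
\P\Bigl(\Bigl\lVert\frac1N\sum_{i=1}^NX_{in}X_{in}^{\mathsf T}-I_d\Bigr\rVert_\op\ge1\Bigr)\ge\exp(-CT^{1/3}).
\]
\end{cor}

With $N=\widetilde\Theta(d)$ and $nh=\widetilde\Theta(1)$, as in \cite{KZ24}, the failure probability is at least $\exp(-\widetilde{\mathcal O}(d^{1/3}))$. The polynomial bound of \cite{KZ24} may well be improvable for this chain, but not to $e^{-c\sqrt d}$.

\subsection{Unconstrained sampling}

\begin{cor}\label{cor:smooth}
Let $h=1/(2\beta)$ and $K\ge C$. Consider the targets on $\R^d$ with $\beta$-Lipschitz $\nabla V$ and $\beta\cls(\pi)\le K$.
\begin{enumerate}
\item One of them has $\beta\cpi(\pi)\lesssim1$ and $\beta\cpi(\pi_{n,N})\gtrsim2^{nN/24}$ for all $n\le K/C$ and $N\ge3$.
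\item If $n\ge CK\log(Kd)$, then all of them have $\cls(\pi_{n,N})\le10\,\cls(\pi)$ for every $N$. In that case the $j$-th largest eigenvalue $\lambda_j$ of the sample covariance satisfies
\[
\P\bigl(|\sqrt{\lambda_j}-\E\sqrt{\lambda_j}|\ge t\bigr)\le2\exp\bigl(-Nt^2/(20\,\cls(\pi))\bigr).
\]
\end{enumerate}
\end{cor}

\section{Details for the main results}\label{sec:proofs}

The pairs $(X_k,Y_k)$ and $(X_{k+1},Y_k)$ have the same law. Hence the chain can be extended to negative times, it obeys \eqref{eq:sampler} when run backward, and $P$ is self-adjoint and positive semidefinite on $L^2(\pi)$. We write $\pi^Y=\pi*\mathcal N(0,hI_d)$. Dilating space by $\sqrt a$ multiplies $h$, $\cpi$ and $\cls$ by $a$.

\subsection{Exponential growth}

In this subsection $h=1$.

\begin{lem}\label{lem:balls}
Let $\mu$ be a probability density and let $B_r$ denote concentric balls. If $\rho\ge2$, $\Lambda\ge1$ and $0<\mu(B_\rho)\le\min\{\frac12,e^\Lambda\mu(B_1)\}$, then $\cpi(\mu)\gtrsim\rho^2/\Lambda^2$.
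\end{lem}

\begin{proof}
Put $t=2\sqrt{\cpi(\mu)}$. If $r+t\le\rho$, the function $f=(1-\operatorname{dist}(\cdot,B_r)/t)_+$ satisfies $(\E f)^2\le\frac12\E f^2$. Therefore
\[
\tfrac12\mu(B_r)\le\var f\le\tfrac14\mu(B_{r+t}\setminus B_r),
\]
so $\mu(B_{r+t})\ge3\mu(B_r)$. Iterating gives $\lfloor(\rho-1)/t\rfloor\le\Lambda$.
\end{proof}

\paragraph{The potential.}
We define $V'$ on $[0,\infty)$ using one block for each $m\in\{9,27,81,\dots\}$. The parameters of block $m$ are
\[
v=2^m,\quad\ell=10\min\{L,4m\},\quad\theta=\frac\ell{\ell+1},\quad R=64\ell v,\quad b=R+128v .
\]
Note that $\theta\ge10/11\ge2^{-0.14}$. Define positions $c_k$ and slopes $v_k$ by
\[
(c_k,v_k)=(b-2^{k+1}v,\ 2^kv)\quad(0\le k\le6),\qquad
(c_k,v_k)=\theta^{k-6}\,(R,\ 64v)\quad(k\ge6).
\]
The two formulas agree at $k=6$, and $c_k=c_{k+1}+v_{k+1}$ for all $k\ge0$. The block is the interval $[c_{4m+1},3R/2]$. On it we set
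\begin{equation}\label{eq:V}
V'(x)=\begin{cases}
(b-x)/2,&R-8v\le x\le b-v/10,\\
v_k-(x-c_k)/2,&|x-c_k|\le v_k/8,\quad7\le k\le4m,\\
x/\ell,&x\in\{c_{4m+1},\,3R/2\},
\end{cases}
\end{equation}
and interpolate linearly in the gaps. The slopes in the gaps are positive. They are $\frac{17-15\theta}{14\theta-2}$ between consecutive concave pieces, $\frac{17-16\theta}{16\theta-2}$ in the lowest gap, and at most $\frac{96v}{R/2-128v}$ in the highest. Each is at most $1/2$. Throughout the block, $\frac1{2000}\le\ell V'(x)/x\le2$.

At the left end of block $m$ we have $x/\ell\ge64\cdot2^{0.44m}$, while at the right end of block $m/3$ we have $x/\ell=96\cdot2^{m/3}$, which is smaller. Since $\ell$ is nondecreasing in $m$, the blocks are disjoint and ordered. Let $\gamma$ be the continuous function that vanishes at $0$, equals $x/\ell$ on each block, and is affine on each remaining interval. Then $\gamma$ is nondecreasing, $\gamma(x)/x$ is nonincreasing, and
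\[
\gamma(1)\ge\frac1{360},\qquad\frac1{10L}\le\frac{\gamma(x)}x\le\frac1{10}.
\]
Set $V'=\gamma$ outside the blocks and $V(0)=0$, and extend $V$ evenly. Then $V'$ is $\frac12$-Lipschitz, $V'\asymp\gamma$ on $[0,\infty)$, and $\int e^{-V}\asymp1$.

\begin{lem}\label{lem:target}
The measure $\pi\propto e^{-V}$ has $\cpi(\pi)\lesssim1$ and $\cls(\pi)\lesssim L$.
\end{lem}

\begin{proof}
Let $x\ge1$. The two monotonicity properties of $\gamma$ give $|V(t)-V(x)|\gtrsim\gamma(x)|t-x|$ for all $t\ge0$. Hence
\[
\int_x^\infty e^{-V}\lesssim\frac{e^{-V(x)}}{\gamma(x)},\qquad\int_0^xe^V\lesssim\frac{e^{V(x)}}{\gamma(x)} .
\]
Also $\log(1/\pi([x,\infty)))\lesssim1+V(x+1)\lesssim x\gamma(x)$. The two quantities in Lemma~\ref{lem:BG} are therefore $\lesssim\gamma(x)^{-2}\lesssim1$ and $\lesssim x/\gamma(x)\lesssim L$. Both are bounded for $x\le1$.
\end{proof}

\paragraph{The cost of a path.}
Let $u(y)$ minimize $u\mapsto V(u)+(u-y)^2/2$. It is the unique solution of $u+V'(u)=y$. For a step $x\to y\to x'$, write $u=u(y)$, $r=y-x$ and $s=x'-u$, and define its \emph{cost} as
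\[
\frac{r^2}2+\Bigl[V(x')+\frac{(x'-y)^2}2-V(u)-\frac{(u-y)^2}2\Bigr].
\]
The bracket lies between $s^2/4$ and $3s^2/4$. So the density of $(y,x')$ given $x$ lies between $\frac19e^{-\mathrm{cost}}$ and $e^{-\mathrm{cost}}$. The cost of a path is the sum of the costs of its steps.

Fix $n\le L$ and $N\ge3$, and put $J=\lfloor(N-1)/2\rfloor$ and $M=Jn\ge nN/4$. Since $\cpi(\pi_{n,N})\ge\var_\pi X\gtrsim1$, we may assume that $M$ exceeds a large constant. Choose a block with $4m/3\le M\le4m$, and set $\rho=2^{M/10}/100$. As $n\le\ell/10$, we have
\begin{equation}\label{eq:scales}
2^{M/4}\le v\le2^{3M/4},\qquad\rho\le v\theta^M/100,\qquad\theta^n\ge0.9 .
\end{equation}
It follows from \eqref{eq:V} that, whenever $0\le k<i\le\min\{k+n,M\}$,
\begin{equation}\label{eq:window}
V'(c_i+\zeta)=v_i-\zeta/2\qquad\text{for }|\zeta|\le3.9\,v\theta^k .
\end{equation}
Indeed, the first line of \eqref{eq:V} applies for $i\le6$, and $v_i/8\ge7v\theta^k$ for $i\ge7$.

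We describe a path by $x_i=c_i+\xi_i$, $y_i=c_i+\eta_i$ and $u(y_i)=c_{i+1}+\zeta_i$, so that $\zeta_i=\xi_{i+1}-s_i$. If $\zeta_i$ and $\xi_{i+1}$ both lie in the window \eqref{eq:window} around $c_{i+1}$, then
\begin{equation}\label{eq:linear}
\eta_i=\zeta_i/2,\qquad\xi_{i+1}=2\xi_i+2r_i+s_i,\qquad\mathrm{cost}_i=r_i^2/2+s_i^2/4 .
\end{equation}
By Cauchy--Schwarz, the least cost of going from $\xi$ to $\xi'$ in $n$ steps of the linear system \eqref{eq:linear} is
\[
A_n(\xi,\xi')=\frac{(\xi'-2^n\xi)^2}{4(4^n-1)} .
\]
Our reference trajectory is $\xi_k^*=-2^{1-k}v$. The next lemma shows that the unobserved steps gain little by leaving the windows.

\begin{lem}\label{lem:bridge}
Let $0\le k\le M-n$, $|\xi-\xi_k^*|\le\rho$ and $|\xi'-\xi_{k+n}^*|\le\rho$. The Lebesgue density of $P^n(c_k+\xi,\cdot)$ at $c_{k+n}+\xi'$ is at most $3(4v)^{2n}e^{-A_n(\xi,\xi')}$.
\end{lem}

\begin{proof}
Write $a=v\theta^k$ and $A=A_n(\xi,\xi')$. Both $|\xi'|$ and $\sqrt A$ are at most $2^{-k}v+\rho\le1.01a$.

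We claim that every path between the two points has cost at least $A$. Suppose that one has cost $E<A$, so that $\sum_i(r_i^2/2+s_i^2/4)\le E$. We verify \eqref{eq:linear} for $i=k+n-1,\dots,k$ in turn. If it holds at all steps after $i$, then
\[
\xi_{i+1}=2^{-(k+n-i-1)}\xi'-\sum_{j=i+1}^{k+n-1}2^{-(j-i-1)}(r_j+s_j/2).
\]
Cauchy--Schwarz gives $|\xi_{i+1}|\le|\xi'|+\sqrt{4E}$ and $|\zeta_i|=|\xi_{i+1}-s_i|\le|\xi'|+\sqrt{8E}$. Both bounds are at most $1.01(1+\sqrt8)a<3.9a$, so \eqref{eq:linear} holds at step $i$. The whole path thus obeys the linear system, and $E\ge A$. This contradiction proves the claim.

Consequently every such path satisfies
\[
\mathrm{cost}\ge(1-v^{-2})A+v^{-2}\sum_i(r_i^2/2+s_i^2/4).
\]
The map from the $2n-1$ intermediate positions to $(r_k,s_k,\dots,r_{k+n-1})$ is triangular with unit Jacobian. Integrating $e^{-\mathrm{cost}}$ in these variables, and using $e^{A/v^2}\le3$, gives the bound.
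\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
In view of Lemma~\ref{lem:target}, it remains to bound the joint constant. Let $\mu$ be the law of $(X_{in})_{|i|\le J}$, which is a marginal of $\pi_{n,N}$. Write $X_k=c_{|k|}+\xi_k$, and center the balls $B_r$ at the point where $\xi_{in}=\xi^*_{|i|n}$ for all $i$. On $B_\rho$ we have $X_0>0$, so $\mu(B_\rho)\le\frac12$. On this ball we also have
\[
V(c_0+\xi_0)=V(c_0)+v\xi_0-\xi_0^2/4 .
\]
Given $X_0$, the past and the future are independent runs of the sampler.

\emph{The large ball.} Apply Lemma~\ref{lem:bridge} to the $J$ transitions on each side. The prefactors multiply to at most $e^{CM^2}$. The terms $A_n$ on each side sum to at least
\[
A_M(\xi_0,\xi_{\pm M})\ge\tfrac14(\xi_0-2^{-M}\xi_{\pm M})^2\ge\tfrac14\xi_0^2-1 .
\]
Here we used $|\xi_0|\le3v$, $|\xi_{\pm M}|\le2^{1-M}v+\rho$ and \eqref{eq:scales}. Since $v\xi_0+\xi_0^2/4\ge-v^2$ and $B_\rho$ has volume at most $e^{CM^2}$,
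\[
\mu(B_\rho)\le\exp(-V(c_0)+v^2+CM^2).
\]

\emph{The small ball.} Consider the unthinned paths on which, in both time directions, $|\xi_k-\xi_k^*|\le1/v$ for $0\le k\le M$ and $|\eta_k-\xi_{k+1}^*|\le1/v$ for $0\le k<M$. Their observed coordinates lie in $B_1$. On these paths $2\eta_k$ and $\xi_{k+1}$ lie in the window around $c_{k+1}$. Hence $\zeta_k=2\eta_k$, and step $k$ costs
\[
\tfrac12(\eta_k-\xi_k)^2+\tfrac14(\xi_{k+1}-2\eta_k)^2\le\tfrac34v^24^{-k}+C .
\]
Each side therefore costs at most $v^2+CM$, while $V(X_0)\le V(c_0)-3v^2+C$. These paths fill a cube of volume $(2/v)^{4M+1}$, so
\[
\mu(B_1)\ge\exp(-V(c_0)+v^2-CM^2).
\]
Lemma~\ref{lem:balls} now gives $\cpi(\mu)\gtrsim2^{M/5}/M^4\gtrsim2^{M/6}\ge2^{nN/24}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Reveal $X_0,Y_0,X_1,\dots$ one at a time. Given the current point $z$, the next point $Z'$ has a $\frac12$-strongly log-concave law that depends on $z$ through the tilt $e^{\inner{z,z'}}$. Let $\nabla'$ be the gradient in $z'$. Conditionally on the revealed points, $\var f\le2\E|\nabla'f|^2$. Differentiating the conditional mean of $f$ produces the extra term $\cov(f,Z')$, whose norm is at most $2(\E|\nabla'f|^2)^{1/2}$. By the law of total variance, revealing $Z'$ changes a joint Poincar\'e constant $K$ to at most $5K+2$. There are $2nN$ such steps.
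\end{proof}

\subsection{Log-concave targets: the lower bound}

For the exponential law, put $\mathsf a(x)=x$. For the simplex, let $\mathsf a(x)$ be the signed height of $x$ above a fixed facet. In the latter case $\mathsf a(X)/D$ has law $\mathrm{Beta}(1,d)$, where $D=(d+1)\sqrt{1+2/d}$ by isotropy. In both cases $\E\,\mathsf a(X)\le2$, and the density of $\mathsf a(X)$ at $0$ is at least $\frac12$. The logarithm of this density is $2$-Lipschitz on $[0,H_*]$, where $H_*=\infty$ and $H_*=d/2$ respectively.

\begin{lem}\label{lem:stay}
If $h\le1/400$ and $0\le H\le H_*-2$, then for every $k\ge0$,
\[
\P\bigl(\mathsf a(X_j)\ge H\text{ for }0\le j\le k\bigr)\ge e^{-C(1+H+kh)} .
\]
\end{lem}

\begin{proof}
Let $\varphi=(1-|\mathsf a-H-1|)_+$. In $L^2(\pi)$ we have $\norm\varphi^2\ge\frac13e^{-2(H+2)}$ and $\norm{\nabla\varphi}^2\le3e^4\norm\varphi^2$. Since $Q(\cdot\,|\,y)$ is $h^{-1}$-strongly log-concave,
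\[
\inner{\varphi,P\varphi}=\norm\varphi^2-\E\var(\varphi(X_0)\,|\,Y_0)\ge(1-164h)\norm\varphi^2 .
\]
The operator $\widetilde P=\mathbf 1_{\{\mathsf a\ge H\}}P\,\mathbf 1_{\{\mathsf a\ge H\}}$ is positive semidefinite. The probability in question is at least $\inner{\varphi,\widetilde P^k\varphi}$. By Jensen's inequality for the spectral measure of $\varphi$, this is at least $(1-164h)^k\norm\varphi^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin-lower}]
Let $T=Nnh$, and for the simplex suppose first that $T\le d/4$. The function $f=N^{-1/2}\sum_i(\mathsf a(x_i)-\E\,\mathsf a)$ is centered and $1$-Lipschitz. Lemma~\ref{lem:stay} with $H=T+4$ gives
\[
\pi_{n,N}\bigl(f\ge(T+2)\sqrt N\bigr)\ge e^{-C(T+2)} .
\]
Comparison with \eqref{eq:conc} yields $\cpi(\pi_{n,N})\gtrsim N$. If $T>d/4$, pass to the marginal of the first $\lfloor d/(4nh)\rfloor$ samples. If that number is zero, use $\cpi(\pi_{n,N})\ge\var\mathsf a(X)=1$.
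\end{proof}

\subsection{Log-concave targets: the upper bound}\label{sec:lin-upper}

Here and in \S\ref{sec:lsi} we may assume that $\pi$ is smooth and positive. Indeed, convolving with $\mathcal N(0,\delta I_d)$ preserves log-concavity and increases each constant by at most $\delta$. As $\delta\to0$, the law of $(X_0,Y_0)$ converges in total variation. Its two conditional kernels then converge in mean total variation, and so $\pi_{n,N}$ converges as well. The inequalities pass to the limit.

Take $h=1$ and put $\tau=1+\cpi(\pi)$. Set $Z_{2k}=X_k$ and $Z_{2k+1}=Y_k$. The law of each $Z_k$ has Poincar\'e constant at most $\tau$. Each transition $z\to Z'$, forward or backward in time, is the tilt by $e^{\inner{z,z'}}$ of a $1$-strongly log-concave measure. Lemma~\ref{lem:Stein} gives
\begin{equation}\label{eq:Stein}
\nabla_z\E[\varphi(Z')\,|\,z]=\cov(\varphi(Z'),Z'\,|\,z)=\E[S(z,Z')\nabla\varphi(Z')\,|\,z],\qquad0\preceq S\preceq I_d .
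\end{equation}
We take $S=I_d$ for the Gaussian transitions. For the others we select $S$ measurably in $z$, which is possible because the admissible fields form a weak-$*$ compact set with closed graph. As $\cov(Z'\,|\,z)\preceq I_d$, the vector in \eqref{eq:Stein} has squared norm at most $\var(\varphi(Z')\,|\,z)$. Write $S_k=S(Z_k,Z_{k+1})$.

We first show that products of these matrices are small on average.

\begin{lem}\label{lem:decay}
There is an integer $1\le m\lesssim\tau\log(ed)$ such that $\E\norm{S_k\cdots S_{k+m-1}}_{\mathrm F}^2\le\frac14$ for all $k$.
\end{lem}

\begin{proof}
Let $Y\to X\to Y'$ be consecutive states and $S=S(Y,X)$. For $u\in L^2(\pi^Y;\R^d)$, define
\[
\bar u(X)=\E[u(Y)\,|\,X]=\E[u(Y')\,|\,X],\qquad(Au)(Y)=\E[S\bar u(X)\,|\,Y],
\]
so that $A$ has norm at most one. Put $a_u=u(Y)-\bar u(X)$, $b_u=(I_d-S)^{1/2}\bar u(X)$ and
\[
\mathcal D(u)=\norm{a_u}^2+\norm{b_u}^2=\norm u^2-\E\inner{\bar u,S\bar u}.
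\]
We claim that $\norm u^2\lesssim\tau\mathcal D(u)$.

Let $e=\E u$. By Lemma~\ref{lem:CCSW}, the squared maximal correlation of $X$ and $Y$ is at most $1-1/\tau$. Hence
\begin{equation}\label{eq:fluct}
\norm{u-e}^2\le\tau\norm{a_u}^2\le\tau\mathcal D(u).
\end{equation}
To bound $e$, note that for any other field $u'$,
\[
\E\inner{u,(I-A)u'}=\E\inner{a_u,a_{u'}}+\E\inner{b_u,b_{u'}}+\E\inner{(I_d-S)^{1/2}a_u,b_{u'}} .
\]
This is at most $2\sqrt{\mathcal D(u)\mathcal D(u')}$, and it is at least $\mathcal D(u)/2$ when $u'=u$.

Let $P_Y$ be the kernel of $Y\to Y'$. By \eqref{eq:Stein} and the bound following it,
\[
A\nabla\varphi=\nabla P_Y\varphi,\qquad\norm{\nabla P_Y\varphi}^2\le\norm\varphi^2-\norm{P_Y\varphi}^2 .
\]
Starting from $\varphi(y)=\inner{e,y-\E Y}$ and telescoping, we get $\sum_{j\ge1}\norm{A^je}^2\le\tau|e|^2$. The terms are nonincreasing, so $\norm{A^qe}\le|e|/4$ for $q=\lceil16\tau\rceil$. Take $u'=\sum_{j=0}^{q-1}A^je$. Then $(I-A)u'=e-A^qe$ and $\mathcal D(u')\le2\E\inner{u',e-A^qe}\le4q|e|^2$. Therefore
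\[
|e|^2-\tfrac14|e|\,\norm u\le\E\inner{u,(I-A)u'}\le4|e|\sqrt{q\mathcal D(u)} .
\]
Together with \eqref{eq:fluct}, this proves the claim.

For a matrix field $U$ with columns $u_i$, define $(\mathcal AU)(Y)=\E[S\bar U(X)S\,|\,Y]$. Since $S^2\preceq S\preceq I_d$, the claim gives
\[
\E\norm{\mathcal AU}_{\mathrm F}^2\le\E\norm{S\bar U}_{\mathrm F}^2\le\sum_i\E\inner{\bar u_i,S\bar u_i}\le(1-c/\tau)\,\E\norm U_{\mathrm F}^2 .
\]
The product in the lemma contains $j\ge\lfloor m/2\rfloor$ factors from transitions $Y\to X$, and its other factors are $I_d$. Its expected squared Frobenius norm is $\E\operatorname{tr}(\mathcal A^jI_d)\le d(1-c/\tau)^{j/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin-upper}]
Regard $f$ as a function of $(Z_k)_{k\ge0}$. Let $g_j=\nabla_jf$, which vanishes except at the $N$ observed indices, and put $\Gamma=\sum_j\norm{g_j}$. A subscript $k$ on $\E$, $\var$ or $\cov$ denotes conditioning on $Z_0,\dots,Z_k$. Define
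\[
f_k=\E_kf,\qquad w_k=\nabla_kf_k,\qquad\sigma_k^2=\var_kf_{k+1},\qquad W=\sum_{k\ge0}\norm{w_k}^2 .
\]
The last sum has finitely many nonzero terms. We have $\nabla_jf_k=\E_kg_j$ for $j<k$, and \eqref{eq:Stein} gives
\begin{equation}\label{eq:rec}
w_k=\E_kg_k+\hat w_k,\qquad\hat w_k:=\E_k[S_kw_{k+1}],\qquad|\hat w_k|\le\sigma_k .
\end{equation}
In particular $\norm{w_k}\le\sum_{j\ge k}\norm{g_j}$. Strong log-concavity of the transitions gives $\norm{\sigma_k}\le\norm{w_{k+1}}$, so
\begin{equation}\label{eq:var}
\var f=\var f_0+\sum_k\norm{\sigma_k}^2\le\cpi(\pi)\,\Gamma^2+W .
\end{equation}
Bounding each term of $W$ by $\Gamma^2$ would give the quadratic estimate mentioned in the introduction. We show instead that $W\lesssim(m+\tau)\Gamma^2$, with $m$ from Lemma~\ref{lem:decay}.

\emph{Step 1: the gradients of $\sigma_k$.} For $j<k$ put $G_{jk}=\E_{k+1}g_j$, and put $G_{kk}=\E_{k+1}g_k+S_kw_{k+1}$. Differentiating $\sigma_k^2=\E_kf_{k+1}^2-f_k^2$, with \eqref{eq:Stein} for $j=k$, gives $\nabla_j\sigma_k^2=2\cov_k(f_{k+1},G_{jk})$. Thus
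\[
|\nabla_j\sigma_k^2|\le2\sigma_k\alpha_{jk},\qquad\alpha_{jk}^2:=\E_k|G_{jk}-\E_kG_{jk}|^2 .
\]
Orthogonality of martingale increments gives $\sum_{k>j}\norm{\alpha_{jk}}^2\le\norm{g_j}^2$. Since $\E_kG_{kk}=w_k$, the diagonal terms telescope:
\[
\sum_k\norm{\alpha_{kk}}^2\le\sum_k\bigl[(\norm{g_k}+\norm{w_{k+1}})^2-\norm{w_k}^2\bigr]
\le\sum_k\norm{g_k}\bigl(\norm{g_k}+2\norm{w_{k+1}}\bigr)\le\Gamma^2 .
\]
By Minkowski's inequality in $k$,
\begin{equation}\label{eq:alpha}
\sum_k\Bigl(\sum_{j\le k}\norm{\alpha_{jk}}\Bigr)^2\le4\Gamma^2 .
\end{equation}

\emph{Step 2: a weighted bound.} Let $u_k(z)=\E[\sigma_k^2\,|\,Z_k=z]^{1/2}$. Iterating \eqref{eq:Stein} along the reversed chain gives $\nabla u_k^2=\sum_{j\le k}\E[\Pi_j\nabla_j\sigma_k^2\,|\,Z_k]$, where each $\Pi_j$ is a product of matrices of norm at most one. By Cauchy--Schwarz,
\[
\norm{\nabla u_k}\le\sum_{j\le k}\norm{\alpha_{jk}} .
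\]
(At zeros of $u_k$, argue with $(u_k^2+\delta)^{1/2}$ and let $\delta\to0$.) Put $\iota_k(Z_k)=\E_k\norm{S_k\cdots S_{k+m-1}}_\op^2$. Then $0\le\iota_k\le1$, and $\E\iota_k\le\frac14$ by Lemma~\ref{lem:decay}. Hence
\[
\E[\iota_k\sigma_k^2]=\E[\iota_ku_k^2]\le2(\E\iota_k)(\E u_k)^2+2\var u_k\le\tfrac12\norm{\sigma_k}^2+2\tau\norm{\nabla u_k}^2 .
\]
Summing and using \eqref{eq:alpha},
\begin{equation}\label{eq:weighted}
\sum_k\E[\iota_k\sigma_k^2]\le\tfrac12W+8\tau\Gamma^2 .
\end{equation}

\emph{Step 3: the bound on $W$.} Iterating \eqref{eq:rec} gives
\[
\hat w_k=\E_k\Bigl[\sum_{k<j<k+m}S_k\cdots S_{j-1}g_j+S_k\cdots S_{k+m-1}w_{k+m}\Bigr].
\]
Take the inner product with $\hat w_k$, and use $\norm{\hat w_k}\le\Gamma$ and $|\hat w_k|\le\sigma_k$. This gives
\[
\norm{\hat w_k}^2\le\Gamma\sum_{k<j<k+m}\norm{g_j}+\tfrac12\E[\iota_k\sigma_k^2]+\tfrac12\norm{w_{k+m}}^2 .
\]
Also $\norm{w_k}^2\le\norm{\hat w_k}^2+2\Gamma\norm{g_k}$, because $\norm{g_k}+\norm{\hat w_k}\le\Gamma$. Summing over $k$ and applying \eqref{eq:weighted}, we obtain
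\[
W\le(m+1+4\tau)\Gamma^2+\tfrac34W .
\]
With \eqref{eq:var}, this proves the first assertion. The second follows from $\Gamma^2\le N\,\E|\nabla f|^2$.
\end{proof}

\subsection{Thinning under a log-Sobolev inequality}\label{sec:lsi}

We now rescale so that $\cls(\pi)=1$ and translate so that $\pi$ is centered. Then $\kappa=1+1/h$ and $\E_\pi|X|^2\le d$. Put $\omega(x)=1+|x|^2/d$. Let $g$ be the density of $\mathcal N(0,hI_d)$, and let $P_Y$ be the kernel of $(Y_k)$. The density of $P^i(x,\cdot)$ with respect to $\pi$ is the symmetric function
\begin{equation}\label{eq:p}
p_i(x,x')=\iint g(y-x)\,\frac{g(y'-x')}{\pi^Y(y')}\,P_Y^{i-1}(y,\D y')\,\D y .
\end{equation}
Write $p=p_n$ and $\psi=\log p$.

\begin{lem}\label{lem:kernel}
For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that $n\ge C_\varepsilon\kappa\log(ed\kappa)$ implies $P^n\omega\le7\omega$ and
\[
|\psi(x,x')|+|\nabla\psi(x,x')|^2\le\varepsilon\,(\omega(x)+\omega(x'))\qquad\text{for all }x,x'.
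\]
\end{lem}

\begin{proof}
Jensen's inequality gives $\pi^Y\ge e^{-d/2h}g$. By data processing,
\[
\Ren(\delta_xP\,\|\,\pi)\le\log\int\frac{g(y-x)^2}{\pi^Y(y)}\,\D y\le\frac{|x|^2+d/2}h\le d\kappa\,\omega(x).
\]
Let $m=\lfloor(n-1)/2\rfloor$ and $\delta=d\kappa e^{-(m-1)/\kappa}$. We choose $C_\varepsilon$ so that $37\kappa^2\delta\le\varepsilon$. By Lemma~\ref{lem:CCSW} and \eqref{eq:T2},
\begin{equation}\label{eq:close}
\Ren(\delta_xP^i\,\|\,\pi)\le\delta\,\omega(x),\qquad W_2^2(\delta_xP^i,\pi)\le2\delta\,\omega(x)\qquad(i\ge m).
\end{equation}
The second bound gives $P^n\omega\le3+4\delta\omega\le7\omega$.

Write $\Omega=\omega(x)+\omega(x')$. Cauchy--Schwarz applied to $p(x,x')=\int p_m(x,\cdot)\,p_{n-m}(x',\cdot)\,\D\pi$ gives $\psi\le\delta\Omega/2$. For a lower bound, let $\nu=(\delta_xP^m)*g$ and $\nu'=(\delta_{x'}P^{n-m-1})*g$. Then $p(x,x')=\int\nu\nu'/\pi^Y$, so by Jensen's inequality
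\[
\psi\ge-\KL(\pi^Y\,\|\,\nu)-\KL(\pi^Y\,\|\,\nu').
\]
Joint convexity of $\KL$ gives $\KL(\pi*g\,\|\,\mu*g)\le W_2^2(\pi,\mu)/2h$ for any $\mu$. With \eqref{eq:close}, we conclude that $|\psi|\le\kappa\delta\Omega$.

Let $z=(x,x')$. By \eqref{eq:p}, $\psi(z)+|z|^2/2h$ is a finite log-Laplace transform, so it is smooth and convex. For a unit vector $e$ and $t=\sqrt{\delta\Omega(z)}$, we have $\Omega(z+te)\le4\Omega(z)$. Therefore
\[
t\inner{\nabla\psi(z),e}\le\psi(z+te)-\psi(z)+t^2/2h\le6\kappa\delta\,\Omega(z).
\]
Hence $|\nabla\psi|^2\le36\kappa^2\delta\Omega$, which completes the proof.
\end{proof}

From now on $\varepsilon\le1/96$ is a small universal constant. We relabel the retained samples as $X_1,\dots,X_N$. Their density with respect to $\pi^{\otimes N}$ is $\Phi=\prod_{k\ge2}p(x_{k-1},x_k)$.

\begin{lem}\label{lem:hardy}
For every bounded smooth Lipschitz function $\varphi$ of the samples and $2\le k\le N$,
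\[
\E\bigl[(\omega(X_{k-1})+\omega(X_k))\,\varphi^2\bigr]\lesssim\norm\varphi^2+\sum_j2^{-|j-k|}\norm{\nabla_j\varphi}^2 .
\]
\end{lem}

\begin{proof}
For a function $u$ on $\R^d$, apply \eqref{eq:T2} and the log-Sobolev inequality to the measure proportional to $u^2\pi$. This gives
\[
\int\omega u^2\,\D\pi\le3\int u^2\,\D\pi+8\int|\nabla u|^2\,\D\pi .
\]
Use this in the variable $x_j$ with $u=\varphi\sqrt\Phi$, and integrate over the other variables. With $a_j=\E[\omega(X_j)\varphi^2]<\infty$ and $a_0=a_{N+1}=0$, Lemma~\ref{lem:kernel} yields
\[
a_j\le3\norm\varphi^2+16\norm{\nabla_j\varphi}^2+8\varepsilon(a_{j-1}+2a_j+a_{j+1}).
\]
Multiply by $2^{-|j-k|}$ and sum. The last terms contribute at most $48\varepsilon\sum_j2^{-|j-k|}a_j$, which is absorbed by the left side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
We treat the variance ($r=1$) and the entropy ($r=2$) together. It suffices to consider positive smooth $f$ that are constant outside a compact set. Let $\E_k$ denote conditioning on $X_1,\dots,X_k$, and define
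\[
f_k=(\E_kf^r)^{1/r},\qquad\Delta_k=f_k-\E_{k-1}f_k,\qquad
b_k=\varepsilon\,\E\bigl[(\omega(X_{k-1})+\omega(X_k))\Delta_k^2\bigr],
\]
with $b_1=b_{N+1}=0$. Put $G_j=\norm{\nabla_jf}^2$, and let $G$, $B$ and $D$ be the sums of the $G_j$, the $b_k$ and the $\norm{\Delta_k}^2$. All three are finite.

\emph{Step 1: the gradients of $\Delta_k$.} For $j<k$, Cauchy--Schwarz gives $\norm{\nabla_jf_k}^2\le G_j$. The score $s_k=\nabla_x\psi(X_{k-1},X_k)$ satisfies $\E_{k-1}s_k=0$ and $\norm{\Delta_ks_k}^2\le b_k$. For $k<N$,
\[
\nabla_kf_k^r=\E_k[\nabla_kf_{k+1}^r]+\E_k\bigl[(f_{k+1}^r-(\E_kf_{k+1})^r)\,s_{k+1}\bigr].
\]
The last term has norm at most $rf_k^{r-1}(\E_k|\Delta_{k+1}s_{k+1}|^2)^{1/2}$; for $r=2$, factor the difference of squares. Hence, for all $k$,
\begin{equation}\label{eq:diag}
\norm{\nabla_k\Delta_k}^2=\norm{\nabla_kf_k}^2\le2G_k+2b_{k+1}.
\end{equation}
For $j<k$, the vector $\nabla_j\Delta_k$ equals $\nabla_jf_k-\E_{k-1}\nabla_jf_k$, with the extra term $-\E_{k-1}[\Delta_ks_k]$ when $j=k-1$. So $\norm{\nabla_j\Delta_k}^2\le G_j$ for $j<k-1$, and $\norm{\nabla_{k-1}\Delta_k}^2\le2G_{k-1}+2b_k$. Applying Lemma~\ref{lem:hardy} to each $\Delta_k$ and summing,
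\begin{equation}\label{eq:B}
B\le C\varepsilon\,(D+G+B).
\end{equation}

\emph{Step 2: the variance.} Fix $k\ge2$ and the first $k-1$ samples. Let $q=\sqrt{p(X_{k-1},\cdot)}$ and $\bar q=\int q\,\D\pi$. By Lemma~\ref{lem:kernel},
\[
\int(1-\bar qq)^2\,\D\pi=\var_\pi q\le\tfrac14\cpi(\pi)\,\E_{k-1}|\nabla\psi|^2\le2\varepsilon\,\cpi(\pi)\,\omega(X_{k-1}).
\]
Since $\int\Delta_kq^2\,\D\pi=0$, we have $\int\Delta_kq\,\D\pi=\int\Delta_kq\,(1-\bar qq)\,\D\pi$. The Poincar\'e inequality for $\Delta_kq$ and Cauchy--Schwarz now give
\[
\E_{k-1}\Delta_k^2=\var_\pi(\Delta_kq)+\Bigl(\int\Delta_kq\,\D\pi\Bigr)^2
\le\cpi(\pi)\,\E_{k-1}\Bigl[2|\nabla_k\Delta_k|^2+\tfrac12\Delta_k^2|\nabla\psi|^2+2\varepsilon\,\omega(X_{k-1})\Delta_k^2\Bigr].
\]
Thus $\norm{\Delta_k}^2\le\cpi(\pi)(2\norm{\nabla_k\Delta_k}^2+3b_k)$, and this also holds for $k=1$. By \eqref{eq:diag}, $D\le\cpi(\pi)(4G+7B)$. Insert this into \eqref{eq:B} and recall that $\cpi(\pi)\le1$. For small enough $\varepsilon$ we obtain
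\[
B\le G/7,\qquad D\le5\,\cpi(\pi)\,G .
\]
When $r=1$ we have $D=\var f$, which proves the Poincar\'e inequality.

\emph{Step 3: the entropy.} Let $r=2$, and write $\ent_{k-1}$ for conditional entropy. With the convention $q=1$ and $\psi=0$ for $k=1$, the log-Sobolev inequality for $\pi$ gives
\[
\ent_{k-1}\Delta_k^2=\ent_\pi(\Delta_kq)^2-\E_{k-1}[\Delta_k^2\psi]
\le\E_{k-1}\bigl[4|\nabla_k\Delta_k|^2+\Delta_k^2(|\nabla\psi|^2+|\psi|)\bigr].
\]
By the chain rule, Rothaus' lemma and \eqref{eq:diag},
\[
\ent f^2=\sum_k\E\ent_{k-1}f_k^2\le\sum_k\E\ent_{k-1}\Delta_k^2+2D\le8G+9B+2D\le20G .\qedhere
\]
\end{proof}

\section{Details for the applications}\label{sec:proofs-app}

\begin{proof}[Proof of Corollary~\ref{cor:bodies}]
Since $\cls(\pi)\lesssim d$, we have $\kappa\lesssim d^3$ in Theorem~\ref{thm:lsi}. That theorem and $\cpi(\pi)\lesssim\log d$ give the upper bound. The lower bounds are Theorem~\ref{thm:lin-lower} with $h=d^{-2}\le1/400$.
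\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
Let $j=\lceil T^{1/3}/(nh)\rceil\le N$ and $H=2T^{1/3}+2\le d/2-2$. Since $(j-1)nh\le T^{1/3}$, Lemma~\ref{lem:stay} shows that the first $j$ samples all have $\mathsf a\ge H$ with probability at least $e^{-CT^{1/3}}$. Let $e=\nabla\mathsf a$, a unit vector. As $\pi$ is centered, these samples satisfy $\inner{e,X_{in}}\ge2T^{1/3}$. Hence
\[
\frac1N\sum_{i=1}^N\inner{e,X_{in}}^2\ge\frac{4jT^{2/3}}N\ge4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
For the first part, take the product of $\mathcal N(0,\beta^{-1}I_{d-1})$ and the target of Theorem~\ref{thm:exp} with $L=K/C$. Both inequalities tensorize, and the sampler acts independently on the two factors. For the second part, apply Theorem~\ref{thm:lsi} with $\kappa\le1+2K$. The quantity $\sqrt{N\lambda_j}$ is a singular value of the centered data matrix, so it is a $1$-Lipschitz function of the samples. Herbst's argument \cite{BGL14} gives the tail bound.
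\end{proof}

\section{Concluding remarks}

The Poincar\'e time controls the covariance guarantees of \cite{KZ24}, but in the worst case tensorization along the proximal sampler begins only near the log-Sobolev time. Before that time, the joint Poincar\'e constant can grow linearly for log-concave targets and exponentially for targets with Lipschitz gradient.

Two logarithmic gaps remain. We do not know whether the factor $\log(ed)$ in Theorem~\ref{thm:lin-upper} is needed; it enters only through Lemma~\ref{lem:decay}. We also do not know whether the threshold in Theorem~\ref{thm:lsi} must depend on the dimension. Finally, the construction in Theorem~\ref{thm:exp} uses the fixed step size, and it would be interesting to decide whether exponential growth under a log-Sobolev inequality also occurs for the Langevin diffusion.

\end{document}
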